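# DUALITY GAPS OF PARTIALLY REGULARISED SEMIDEFINITE PROBLEMS: COMPLETE DESCRIPTION AND SHARP BOUNDS

Claude

*Autonomous unpublished manuscript*

Kostyukova and Tchemisova regularise a linear semidefinite problem step by step and associate with it a sequence of explicit duals of Ramana type, one of which is strong. For feasible problems with a finite optimal value, we determine exactly which sequences of duality gaps these duals can have, for every number of variables $n$ and every matrix order $p$. We then assume that the Lagrangian dual is feasible too, and allow each maximal regularisation step to be applied to either of the two problems. Every sufficiently long sequence of steps closes the gap, at a value that depends on the order of the steps. We prove that a function of the sequence arises in this way if and only if it is monotone in the dominance order. The largest number of different values that one problem of order $p$ can produce is $\Theta(2^p/p^{3/2})$.

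**Keywords:** semidefinite programming; duality gap; immobile indices; regularisation; facial reduction; Sperner property.

## Introduction

A semidefinite programming (SDP) problem that violates the Slater condition may have a positive duality gap. Kostyukova and Tchemisova [1] remove the gap by a procedure that detects immobile indices, that is, common null vectors of the feasible matrices. The procedure is a form of facial reduction [2]. It leads to explicit duals $\mathrm{EDP}(k)$, $k=0,1,\dots$, which are variants of Ramana's dual [3–5]. Theorem 2 of [1] states that strong duality holds for some $k\le\min\{n,p\}$.

That theorem leaves open what a smaller number of steps achieves. The question matters because regularisation is often stopped early [6]. Moreover, the steps can be applied to the dual problem as well [7; 8]. A primal step raises the dual value and a dual step lowers the primal value, so mixed sequences of steps close the gap somewhere in between.

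The closest earlier results concern the number of steps rather than the intermediate values. Sturm [9] studied problems that need many steps. Pataki [10] described the two-variable problems with a positive gap and constructed problems that combine a positive gap with the largest possible dual singularity degree. In [11] he constructed problems with prescribed facial reduction sequences on both sides. The chains of $2\times2$ minors in our examples come from this line of work. Tsuchiya, Lourenço, Muramatsu and Okuno [12] closed the gap by perturbing both problems, and showed that the limiting value depends monotonically on the ratio of the perturbations. We know of no earlier description of the values produced by the reduction steps themselves.

This paper has three aims:

1) to find all sequences of gaps of the problems $\mathrm{EDP}(k)$ for given $n$ and $p$ (theorem 1);

2) to describe all ways in which the final value can depend on the order of maximal primal and dual steps, when both problems are feasible (theorem 2);

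3) to find, up to a constant factor, the largest number of such final values for a given $p$ (theorem 3).

We study optimal values only and do not classify their attainment.

## Problem statement and basic definitions

Let $\mathcal S^p$ be the space of symmetric $p\times p$ matrices with the trace product $\bullet$, and let $\mathcal S^p_+$ be the positive semidefinite cone. For a subspace $M\subset\mathbb R^p$, the matrices of these sets with range in $M$ form $\mathcal S(M)$ and $\mathcal S_+(M)$. We write $Z_M$ for the orthogonal projection of $Z$ onto $\mathcal S(M)$.

Consider the problem
$$\inf c^\top x\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{j=1}^n x_jA_j\in\mathcal S^p_+ .\tag{1}$$
**Throughout, (1) is feasible and has a finite optimal value $v$.** The matrices $A_j\in\mathcal S^p$ need not be linearly independent. The duals of [1] are
$$\mathrm{EDP}(k):\quad
\begin{aligned}
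&\sup\,-(U+W_k)\bullet A_0\\
&\text{s.t. }(U+W_k)\bullet A_j=c_j,\quad j=1,\dots,n;\quad U\succeq0,\quad W_0=0,\\
&(U_i+W_{i-1})\bullet A_j=0,\quad j=0,\dots,n,\quad
\begin{pmatrix}U_i&W_i\\W_i^\top&D_i\end{pmatrix}\succeq0,\quad i=1,\dots,k.
\end{aligned}$$
The problem $\mathrm{EDP}(0)$ is the standard Lagrangian dual (SLD). Put $g_k:=v-\operatorname{val}\mathrm{EDP}(k)\in[0,\infty]$, where $\sup\varnothing=-\infty$.

Define two mutually orthogonal subspaces of $\mathcal S^p$:
$$\mathcal Y:=\{Y:Y\bullet A_j=0,\ j=0,\dots,n\},\qquad
\mathcal Z:=\Big\{\sum_{j=1}^n d_jA_j:c^\top d=0\Big\}.$$
The following fact combines the standard theorems of the alternative with duality under the Slater condition (see, e.g., [13]).

**Proposition 1.** *If $g_0>0$, then $\mathcal Y$ contains a non-zero positive semidefinite matrix. If $0<g_0<\infty$, then so does $\mathcal Z$.*

The first two assertions of the next lemma are well known.

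**Lemma 1.** *Let $g_0>0$. Then $n\ge2$ and $p\ge2$. If $g_0<\infty$, then $p\ge3$. If $g_0<\infty$ and $p=3$, then the objective of SLD is constant on its feasible set.*

P r o o f. For $p\le1$ the problem is linear, and for $c=0$ the matrix $U=0$ closes the gap. Let $n=1$ and, after scaling, $c=1$. Since $v$ is finite, $A_1$ has a positive eigenvalue. Hence SLD has a positive definite feasible solution, and $g_0=0$. This proves the first assertion.

Let $0<g_0<\infty$. Translate $x$ so that $A_0\succeq0$; then $v\le0$. Take non-zero positive semidefinite matrices $Y\in\mathcal Y$ and $Z\in\mathcal Z$. Their ranges are orthogonal. Let $Q$ be the orthogonal complement of the sum of these ranges.

We have $A_0Y=0$ and $UZ=0$ for every dual feasible $U$. Therefore $U\bullet A_0=U_Q\bullet(A_0)_Q$. If $Q=\{0\}$, the dual value is $0\ge v$, a contradiction. Hence $p\ge3$.

Let $p=3$, and let $Q$ be spanned by a unit vector $t$. Suppose that two dual feasible matrices have different objective values. Then they have different values of $t^\top Ut$. For every $\varepsilon>0$, some affine combination $U'$ of them has $t^\top U't=\varepsilon$. Its range lies in the plane $Q\oplus\operatorname{range}Y$, so $U'+\lambda Y$ is dual feasible for large $\lambda$. The objective value of this matrix is $-\varepsilon\,t^\top A_0t$. Thus the dual value is again at least $0\ge v$, a contradiction. ∎

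## Regularisation steps for the primal and the dual problem

For a closed convex cone $K\subset\mathcal S^p$ with dual cone $K^*$, put
$$\overline v(K):=\inf\{c^\top x:\mathcal A(x)\in K\},\qquad
\underline v(K):=\sup\{-U\bullet A_0:U\in K^*,\ U\bullet A_j=c_j,\ j=1,\dots,n\}.$$
Both values are non-increasing in $K$, and $\underline v(K)\le\overline v(K)$. Define the *maximal primal step* $\mathsf P$ and the *maximal dual step* $\mathsf D$ by
$$\mathsf PK:=K\cap(K^*\cap\mathcal Y)^\perp,\qquad
(\mathsf DK)^*:=K^*\cap(K\cap\mathcal Z)^\perp .$$
Equivalently, $\mathsf DK=\operatorname{cl}\big(K+\operatorname{span}(K\cap\mathcal Z)\big)$. The step $\mathsf P$ preserves the primal feasible set and can only enlarge the dual one. The step $\mathsf D$ does the opposite.

For a word $\omega=\omega_1\dots\omega_m$ in the letters $\mathsf P,\mathsf D$, let $K_\omega$ be the cone obtained from $\mathcal S^p_+$ by applying first $\omega_1$, then $\omega_2$, and so on. We write $\overline v(\omega)$ and $\underline v(\omega)$ for its values.

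**Lemma 2.** *For every word $\omega$ there are orthogonal decompositions $\mathbb R^p=V\oplus M\oplus N$ and $\mathcal S^p=\mathcal S(M)\oplus L\oplus L'$ such that*
$$K_\omega=\mathcal S_+(M)+L,\quad K_\omega^*=\mathcal S_+(M)+L',\quad
V=\{t:tt^\top\in L'\},\quad N=\{t:tt^\top\in L\}.\tag{2}$$
*With $E:=\{x:\mathcal A(x)\perp L'\}$, the following statements hold.*

*1) The numbers $\overline v(\omega)$ and $\underline v(\omega)$ are the values of the reduced problem*
$$\inf\{c^\top x:x\in E,\ \mathcal A(x)_M\succeq0\}\tag{3}$$
*and of its Lagrangian dual*
$$\sup\{\alpha:\exists\,U\in\mathcal S_+(M)\ \ \forall x\in E\quad c^\top x-\alpha=U\bullet\mathcal A(x)\}.\tag{4}$$

*2) Let $R$ be the sum of the ranges of all $Y\in\mathcal S_+(M)$ with $Y\bullet\mathcal A(x)=0$ on $E$. A further step $\mathsf P$ moves $R$ from $M$ to $V$ and adds the equations $\mathcal A(x)_Mt=0$, $t\in R$, to those defining $E$.*

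*3) Let $R$ be the sum of the ranges of all positive semidefinite matrices $(\sum_jd_jA_j)_M$, where $d$ is parallel to $E$ and $c^\top d=0$. A further step $\mathsf D$ moves $R$ from $M$ to $N$ and does not change $E$.*

P r o o f. We prove by induction the first two equalities in (2), together with
$$tu^\top+ut^\top\in L'\quad(t\in V,\ u\in V\oplus M),\qquad
tu^\top+ut^\top\in L\quad(t\in N,\ u\in N\oplus M).\tag{5}$$
For the empty word take $M=\mathbb R^p$.

The set $E$ contains the feasible set of (1), so it is non-empty. Hence the affine functions vanishing on $E$ are exactly the functions $U'\bullet\mathcal A(x)$ with $U'\in L'$. This gives statement 1. It also shows that the matrices in statement 2 are the projections $Y_M$ of the matrices $Y\in K_\omega^*\cap\mathcal Y$.

For such $Y$ and any $Z\in K_\omega$ we have $Y\bullet Z=Y_M\bullet Z_M$. Therefore $\mathsf PK_\omega=\mathcal S_+(M\cap R^\perp)+L$. The space $L'$ grows by the orthogonal complement of $\mathcal S(M\cap R^\perp)$ in $\mathcal S(M)$. This gives statement 2 and preserves (5).

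The matrices in statement 3 are the projections $Z_M$ of the matrices $Z\in K_\omega\cap\mathcal Z$. The same argument applies to them with $K_\omega$ and $K_\omega^*$ interchanged.

Finally, $tt^\top\in L'$ for $t\in V$ by (5). Conversely, if $tt^\top\in L'$, then $tt^\top$ is orthogonal to $uu^\top$ for all $u\in M$ and all $u\in N$, so $t\in V$. The formula for $N$ is symmetric. ∎

A step of the procedure in [1] selects one matrix $Y=\sum_i\gamma(i)\tau(i)\tau(i)^\top$ of the kind described in statement 2 and adds the equations $\mathcal A(x)\tau(i)=0$. The step $\mathsf P$ uses all such matrices at once. It is the step encoded by the explicit duals, as is essentially known [4; 5].

**Lemma 3.** *For every $k\ge0$, $\operatorname{val}\mathrm{EDP}(k)=\underline v(\mathsf P^k)$.*

P r o o f. Mark by the index $i$ the objects belonging to the word $\mathsf P^i$, and let $R_i$ be the subspace moved by the $i$-th step. Here $L_i=\{0\}$, and $L_i'$ consists of the symmetric parts of the matrices with range in $V_i$. The block constraint of $\mathrm{EDP}(k)$ holds for some $D_i$ if and only if $U_i\succeq0$ and $\operatorname{range}W_i\subset\operatorname{range}U_i$.

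Take a feasible solution of $\mathrm{EDP}(k)$, and suppose that $\operatorname{range}W_{i-1}\subset V_{i-1}$. Then $(U_i)_{M_{i-1}}\bullet\mathcal A(x)=0$ on $E_{i-1}$, so $(U_i)_{M_{i-1}}$ has range in $R_i$. Hence $U_i$ vanishes on $M_i$, and $\operatorname{range}W_i\subset V_i$. By induction, the symmetric part of $U+W_k$ belongs to $K_k^*$.

Conversely, choose $Y_i\succeq0$ with range $R_i$ and $W'_{i-1}$ with range in $V_{i-1}$ such that $(Y_i+W'_{i-1})\bullet A_j=0$ for $j=0,\dots,n$. For $i\le k$ put
$$U_i:=Y_1+\dots+Y_i,\qquad W_{i-1}:=W'_0+\dots+W'_{i-1}.$$
Then $\operatorname{range}U_i=V_i$, and $W_k$ may be any matrix with range in $V_k$. So every element of $K_k^*$ is the symmetric part of such a sum $U+W_k$. ∎

For words of equal length, write $\omega\le\omega'$ if every prefix of $\omega$ contains at most as many letters $\mathsf P$ as the prefix of $\omega'$ of the same length. This is the *dominance order*.

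**Lemma 4.** *If $\omega\le\omega'$, then $K_\omega\supset K_{\omega'}$.*

P r o o f. By their definitions, $\mathsf P$ and $\mathsf D$ preserve inclusions of cones, and $\mathsf PK\subset K\subset\mathsf DK$. Put $\mathcal Y_K:=K^*\cap\mathcal Y$ and $\mathcal Z_K:=K\cap\mathcal Z$. Since $\mathcal Y\perp\mathcal Z$, we have $\mathcal Z_{\mathsf PK}=\mathcal Z_K$ and $\mathcal Y_{\mathsf DK}=\mathcal Y_K$. Consequently,
$$\mathsf D(\mathsf PK)=\operatorname{cl}\big((K\cap\mathcal Y_K^\perp)+\operatorname{span}\mathcal Z_K\big)
\subset\mathsf DK\cap\mathcal Y_K^\perp=\mathsf P(\mathsf DK).$$
Thus $K_\omega$ can only shrink when a letter $\mathsf D$ is replaced by $\mathsf P$, or when adjacent letters $\mathsf{DP}$ are replaced by $\mathsf{PD}$.

Let $s$ be the first position where $\omega$ and $\omega'$ differ. Then $\omega_s=\mathsf D$ and $\omega'_s=\mathsf P$. Move the next letter $\mathsf P$ of $\omega$ to position $s$ or, if there is none, replace $\omega_s$ by $\mathsf P$. The new word is still dominated by $\omega'$ and agrees with it on a longer prefix. Repeating this operation leads to $\omega'$. ∎

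## Duality gaps of the explicit dual problems

By lemma 3, the gaps $g_k$ do not increase. The next theorem gives all remaining restrictions on them.

**Theorem 1** [gap sequences]. *Let $k\ge1$ and $\infty\ge\delta_0\ge\dots\ge\delta_{k-1}>0$. Let $\nu$ be the number of different finite values among the $\delta_j$. A feasible problem (1) with a finite value, $n$ variables, matrix order $p$ and gaps*
$$g_j=\delta_j\quad(j<k),\qquad g_j=0\quad(j\ge k)$$
*exists if and only if*
$$n\ge k+1,\qquad p\ge k+1+\min\{\nu,2\}.$$

P r o o f. *Necessity.* We use the notation of the proof of lemma 3. The reduced problems with numbers $0,\dots,k-1$ have positive gaps, so $R_1,\dots,R_k\ne\{0\}$ by proposition 1.

Moreover, $E_i\ne E_{i-1}$ for $1\le i\le k-1$. Otherwise a non-zero matrix used at step $i+1$ could have been used at step $i$, and its range would lie in $R_i\cap M_i=\{0\}$. Hence
$$n\ge k-1+\dim E_{k-1},\qquad p\ge k-1+\dim M_{k-1}.$$

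Apply lemma 1 to the reduced problem with number $k-1$. It gives $\dim E_{k-1}\ge2$ and $\dim M_{k-1}\ge2$, and it gives $\dim M_{k-1}\ge3$ if $\nu\ge1$.

Suppose that $\nu\ge1$ and $\dim M_{k-1}=3$. Then the dual objective is constant on the dual feasible set of level $k-1$. This set contains the dual feasible sets of all lower levels, so $\nu=1$. Thus $\nu\ge2$ forces $\dim M_{k-1}\ge4$.

*Sufficiency.* Let $\kappa$ be the number of infinite $\delta_j$. Put $x_0:=0$ and $\hat x:=(x_1,\dots,x_k)^\top$, and let
$$\mathcal A(x):=\begin{pmatrix}\operatorname{diag}(0,x_1,\dots,x_{k-1})&\hat x&0\\ \hat x^\top&x_{k+1}&0\\0&0&\mathcal B(x)\end{pmatrix}.$$
Choose the block $\mathcal B$ and the objective as follows.

| Case | $\mathcal B(x)$ | $c^\top x$ |
|---|---|---|
| $\nu=0$ | absent | $-x_k$ |
| $\nu=1$ | $1-x_k$ | $-x_\kappa-\delta_{k-1}x_k$ |
| $\nu\ge2$ | $\operatorname{diag}\big(x_k,\ 1-\sum_{i=\kappa+1}^kx_i\big)$ | $-x_\kappa-\sum_{i=\kappa+1}^k\delta_{i-1}x_i$ |

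These problems have the least admissible $n$ and $p$. For larger sizes, add variables with zero data and append diagonal entries $1$ to $\mathcal B$. The feasible points have $\hat x=0$, so $v=0$.

We claim that, for $j\le k$, the space $V_j$ is spanned by $e_1,\dots,e_j$ and $E_j=\{x:x_1=\dots=x_j=0\}$. Assume this for some $j<k$, and let $Y\in\mathcal S_+(M_j)$ be orthogonal to $\mathcal A(x)$ on $E_j$.

The coefficient of $x_{k+1}$ shows that row $k+1$ of $Y$ vanishes. Without that row and column, $\mathcal A(x)_{M_j}$ is diagonal. For small positive $x_{j+1},\dots,x_k$, all its remaining diagonal entries are positive, except for the zero in row $j+1$. Hence $R_{j+1}$ is spanned by $e_{j+1}$, which proves the claim.

Since $c_{k+1}=0$, row $k+1$ of a matrix $U$ in (4) vanishes as well. For $j<k$, problem (4) is therefore dual to the linear problem
$$\inf\{c^\top x:x_1=\dots=x_j=0,\ \ x_{j+1},\dots,x_{k-1}\ge0,\ \ \mathcal B(x)\succeq0\}.$$
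Its value is $-\infty$ for $j<\kappa$ and $-\delta_j$ for $\kappa\le j<k$. On $E_k$ the objective vanishes, so $g_k=0$. ∎

In particular, the gap always vanishes at level $\min\{n,p\}-1$. For $n,p\ge2$ it need not vanish earlier, so the bound $\min\{n,p\}$ of [1] cannot be lowered by more than one. If SLD is feasible, $n\ge2$ and $p\ge3$, the corresponding sharp level is $\min\{n-1,p-2\}$.

The theorem also rules out any guaranteed rate of progress. With $n=k+1$ and $p=k+3$, the first $k$ gaps can form any positive non-increasing sequence, including one that stalls and then decreases again.

## Regularisation of both problems in an arbitrary order

**From now on, SLD is feasible as well.** Then the intervals $[\underline v(\omega),\overline v(\omega)]$ are finite, and they can only shrink when a letter is appended. Call $\omega$ *closing* if its interval is a single point, and call this point the *outcome* of $\omega$.

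If $\omega$ is not closing, proposition 1 applied to (3) shows that each of the two steps decreases $\dim M$, and lemma 1 gives $\dim M\ge3$. Hence every word of length at least $p-2$ is closing.

Both constructions below use one system, which $\mathsf P$ shortens from one end and $\mathsf D$ from the other. Fix $m\ge1$ and put
$$h:=m+3,\qquad \Gamma:=\{(i,j):1\le i<j\le h,\ j-i\ge3\}.$$
We call the elements of $\Gamma$ *cells*.

Read a word of length at most $m$, starting with the interval of rows $[1,h]$. If the current interval is $[i,j]$, the letter $\mathsf P$ marks all cells $(i,j')$ with $j'\le j$ and deletes row $i$. The letter $\mathsf D$ deletes row $j$ and marks nothing. Let $\Lambda(\omega)$ be the set of marked cells.

Let $\omega$ have length $m$. The cell $(i,j)$ is marked exactly when the first $s=i+h-j$ letters include at least $i$ letters $\mathsf P$. The pairs $(i,s)$ obtained in this way are all pairs with $1\le i\le s\le m$. Also, a letter $\mathsf P$ in position $s$ marks $m+1-s$ cells. Thus, for words of length $m$,
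$$\Lambda(\omega)\subset\Lambda(\omega')\iff\omega\le\omega',\qquad
|\Lambda(\omega)|=\sum_{s:\ \omega_s=\mathsf P}(m+1-s).\tag{6}$$

Take linear functions $\ell(z)$ and $\xi_\gamma(z)$, $\gamma\in\Gamma$, and an affine symmetric matrix function $\mathcal B(z)$ with linear part $\mathcal B^0(z)$. Introduce further variables $y_2,\dots,y_h$ and put $y_1:=0$. Define a symmetric $h\times h$ matrix $H(y,z)$ by
$$H_{ii}=y_i,\qquad H_{i,i+1}=0,\qquad H_{i,i+2}=y_{i+1},\qquad H_{ij}=\xi_{(i,j)}(z)\quad((i,j)\in\Gamma).$$
Consider the problem
$$\inf\ell(z)\quad\text{s.t.}\quad\operatorname{diag}\big(H(y,z),\mathcal B(z)\big)\succeq0.\tag{7}$$

**Lemma 5.** *Suppose that*

*a) there is $z^0$ with $\mathcal B(z^0)\succ0$ and $\xi_\gamma(z^0)=0$ for all $\gamma\in\Gamma$;*

*b) $\ell$ is bounded below on $\{z:\mathcal B(z)\succeq0\}$.*

*Then (7) and its Lagrangian dual are feasible. Suppose further that a word $\omega$ of length $m$ satisfies the condition*

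*c) if $\mathcal B^0(z)\succeq0$, $\ell(z)=0$ and $\xi_\gamma(z)=0$ for all $\gamma\in\Lambda(\omega)$, then $\mathcal B^0(z)=0$.*

*Then $\omega$ is closing, and its outcome is*
$$\inf\{\ell(z):\mathcal B(z)\succeq0,\ \xi_\gamma(z)=0\ \ \forall\gamma\in\Lambda(\omega)\}.\tag{8}$$

P r o o f. The point $(0,z^0)$ is feasible. By a) and b), the problem with the single constraint $\mathcal B(z)\succeq0$ has a dual feasible matrix. Extended by zeros, this matrix is dual feasible for (7).

We show by induction that, after a prefix $\sigma$ of $\omega$ with current interval $[i,j]$, the space $M$ corresponds to the rows $i,\dots,j$ of $H$ and all rows of $\mathcal B$, and
$$E=\{(y,z):y_1=\dots=y_i=0,\ \xi_\gamma(z)=0\ \ \forall\gamma\in\Lambda(\sigma)\}.$$
Before each of the $m$ steps we have $j-i\ge3$.

Let the next letter be $\mathsf P$, and let $Y$ be as in statement 2 of lemma 2. The variables $y_{i+1},\dots,y_j$ are free on $E$. Their coefficients give
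$$Y_{jj}=0,\qquad Y_{rr}+2Y_{r-1,r+1}=0\quad(i<r<j).$$
Since $Y\succeq0$, its rows $j,j-1,\dots,i+1$ vanish one after another. Evaluation at $(0,z^0)$ shows that its rows corresponding to $\mathcal B$ vanish too.

The matrix $e_ie_i^\top$ satisfies the conditions on $Y$, so $R$ is spanned by $e_i$. The new equations are $y_{i+1}=0$ and $\xi_\gamma(z)=0$ for the newly marked cells, as required.

Let the next letter be $\mathsf D$, and let $(y,z)$ be a direction as in statement 3. The submatrix of $H(y,z)$ on $[i,j]$ is positive semidefinite and has $H_{ii}=0$. Its row $i$ therefore vanishes, which gives $y_{i+1}=0$. Continuing in this way, we find that its rows $i,\dots,j-1$ vanish.

Hence $\xi_\gamma(z)=0$ for all cells inside $[i,j]$. Together with $\Lambda(\sigma)$, these cells cover $\Lambda(\omega)$, so $\mathcal B^0(z)=0$ by c). Only multiples of $e_je_j^\top$ remain, and this matrix is obtained by increasing $y_j$. Thus $R$ is spanned by $e_j$, and the induction is complete.

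After $m$ steps, three consecutive rows of $H$ remain. Their submatrix does not depend on $z$ and vanishes at $y=0$. So $\overline v(\omega)$ equals (8). By a), problem (8) satisfies the Slater condition. Using its dual solution with a zero multiplier for $H$, we conclude that $\underline v(\omega)$ equals (8) as well. ∎

**Theorem 2** [description of the outcomes]. *Let $m\ge1$ and $\varphi:\{\mathsf P,\mathsf D\}^m\to\mathbb R$. The following statements are equivalent:*

*1) there is a feasible problem (1) with a feasible Lagrangian dual for which every word $\omega$ of length $m$ is closing with outcome $\varphi(\omega)$;*

*2) $\varphi(\omega)\le\varphi(\omega')$ whenever $\omega\le\omega'$.*

P r o o f. Statement 1 implies statement 2 by lemma 4.

Conversely, let $\varphi$ be monotone and choose $\Delta>\max\varphi-\min\varphi$. In (7), take $z=(\tau,(u_\gamma)_{\gamma\in\Gamma})$, $\ell=\tau$ and $\xi_\gamma=u_\gamma$. Let $\mathcal B$ be the diagonal matrix with the entries
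$$\tau-\varphi(\mu)+\sum_{\gamma\in\Lambda(\mu)}u_\gamma\quad(\mu\in\{\mathsf P,\mathsf D\}^m),\qquad
\Delta-u_\gamma\quad(\gamma\in\Gamma).$$
Condition a) holds with $u=0$ and large $\tau$. The entry for $\mu=\mathsf D^m$ gives b). If $\mathcal B^0(z)\succeq0$ and $\tau=0$, then $u\le0$, while the entry for $\mu=\mathsf P^m$ gives $\sum_\gamma u_\gamma\ge0$. So $z=0$, and c) holds for every word.

In (8), the entry for $\mu=\omega$ gives $\tau\ge\varphi(\omega)$. For the reverse inequality, take $\tau=\varphi(\omega)$, put $u_\gamma=0$ on $\Lambda(\omega)$, and put $u_\gamma=\Delta$ elsewhere. The entries with $\mu\le\omega$ are non-negative by monotonicity. For any other $\mu$, relation (6) shows that the sum over $\Lambda(\mu)$ is at least $\Delta$. This point is therefore feasible, and the outcome is $\varphi(\omega)$. ∎

Every problem satisfies statement 1 for some $\varphi$ once $m\ge p-2$. The function $\varphi$ also determines all intermediate values, since a shorter word $\sigma$ has the interval
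$$[\varphi(\sigma\mathsf D\dots\mathsf D),\ \varphi(\sigma\mathsf P\dots\mathsf P)].$$
So theorem 2 describes all possible systems of intervals.

## The number of outcomes

The problem constructed in theorem 2 has order exponential in $m$. We now fix the order. Let $F(p)$ be the largest number of different outcomes of one problem of order $p$, with any number of variables, when the problem and its Lagrangian dual are feasible.

Let $\beta(r)$ be the largest coefficient of the polynomial $\prod_{i=1}^r(1+\zeta^i)$, with $\beta(0)=1$. We use two results from the theory of the Erdős–Moser problem.

**Proposition 2.** *1) (Stanley [14].) Every antichain in $(\{\mathsf P,\mathsf D\}^r,\le)$ has at most $\beta(r)$ elements.*

*2) (Sárközy and Szemerédi [15].) There is an absolute constant $C_0$ such that $\beta(r)\le C_0\,2^r(r+1)^{-3/2}$ for all $r\ge0$.*

The first statement is the Sperner property of the poset called $M(r)$ in [14]. There a word is represented by the set $\{r+1-s:\omega_s=\mathsf P\}$, whose rank is the sum of its elements.

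The sum of a uniformly random subset of $\{1,\dots,r\}$ has variance at most $r^3/4$. Chebyshev's inequality therefore gives the complementary estimate
$$\beta(r)\ge\tfrac14\,2^rr^{-3/2},\qquad r\ge1.\tag{9}$$

Call a closing word *minimal* if none of its proper prefixes is closing. Every outcome is the outcome of a minimal closing word.

**Lemma 6.** *Consider a chain, in the dominance order, of minimal closing words of length $m=p-q$. Suppose that they contain the same number of letters $\mathsf P$ and have pairwise different outcomes. Then the chain has at most $(q+2)^3$ elements.*

P r o o f. Let $a$ be the common number of letters $\mathsf P$. Every step of a minimal closing word decreases $\dim M$. Thus $\dim V\ge a$ and $\dim N\ge m-a$, and consequently
$$a\le\dim V\le a+q,\qquad m-a\le\dim N\le m-a+q,\qquad\dim M\le q.$$

Move upwards along the chain. By lemma 4 the cones $K_\omega$ decrease. Hence $L=K_\omega\cap(-K_\omega)$ decreases and $L'=K_\omega^\perp$ increases. By (2), $V$ increases and $N$ decreases, and by definition $E$ decreases. The pair $(V,N)$ therefore takes at most $2q+1$ values.

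While this pair is fixed, so is $M$, and the sets
$$G:=\{(\mathcal A(x)_M,\ c^\top x):x\in E\}$$
are nested non-empty affine subspaces of $\mathcal S(M)\times\mathbb R$. At most $q(q+1)/2+2$ of them are different. By (3), the set $G$ determines the outcome. The chain thus has at most $(2q+1)\big(q(q+1)/2+2\big)\le(q+2)^3$ elements. ∎

**Theorem 3** [sharp count]. *There is an absolute constant $C$ such that, for all $p\ge6$,*
$$\frac1{128}\,\frac{2^p}{p^{3/2}}\le\beta(p-5)\le F(p)\le C\,\frac{2^p}{p^{3/2}}.$$
*The lower bound is realised by problems with integer data and $O(p^2)$ variables.*

P r o o f. *Lower bound.* The first inequality follows from (9). Put $m=p-5$. By (6), there is a number $\rho$ such that $|\Lambda(\omega)|=\rho$ for exactly $\beta(m)$ words of length $m$. The polynomial defining $\beta(m)$ is palindromic, so we may take $\rho\ge1$.

Assign different powers of two $\theta_\gamma\ge1$ to the cells, and put $\theta_*:=\sum_\gamma\theta_\gamma$. In (7), let $z=(z_0,\dots,z_\rho)$ and
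$$\xi_\gamma(z):=z_0\theta_\gamma^{\rho}+z_1\theta_\gamma^{\rho-1}+\dots+z_\rho,\qquad
\ell(z):=z_1,\qquad
\mathcal B(z):=\operatorname{diag}(1-z_0,\ \theta_*+z_1).$$
This problem has order $h+2=p$ and $h+\rho=O(p^2)$ variables. Conditions a) and b) hold, with $z^0=0$.

Let $|\Lambda(\omega)|=\rho$. The equations $\xi_\gamma(z)=0$, $\gamma\in\Lambda(\omega)$, say that $z$ is the coefficient vector of the polynomial $z_0\prod_{\gamma\in\Lambda(\omega)}(\theta-\theta_\gamma)$. Hence
$$z_1=-z_0\sum_{\gamma\in\Lambda(\omega)}\theta_\gamma .$$
If also $z_1=0$, then $z=0$, which proves c).

The infimum in (8) is attained at $z_0=1$, so the outcome is $-\sum_{\gamma\in\Lambda(\omega)}\theta_\gamma$. Different words have different sets $\Lambda(\omega)$ by (6), and therefore different outcomes. Thus $F(p)\ge\beta(m)$.

*Upper bound.* Fix a problem of order $p$ and a length $m=p-q\le p-2$. Let $S$ be a set of minimal closing words of length $m$ with pairwise different outcomes.

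Pair position $s$ with position $m+1-s$ for $s\le m/2$. Call a pair *mixed* if its two letters differ. Put two words in the same class if they have the same mixed pairs and agree in all other positions. A class with $r$ mixed pairs consists of $2^r$ words, all with the same number of letters $\mathsf P$.

Encode a word of such a class by the left letters of its mixed pairs, read from left to right. For two words of the class, compare the numbers of letters $\mathsf P$ in their prefixes of length $s$. The difference equals the corresponding difference for their codes, taken over the mixed pairs whose left position is at most $\min\{s,m-s\}$. So the encoding is an order isomorphism onto $\{\mathsf P,\mathsf D\}^r$.

By lemma 6, the chains of $S$ within a class have at most $(q+2)^3$ elements. Grouping the words by the length of the longest such chain ending at them, we split this part of $S$ into at most $(q+2)^3$ antichains. By proposition 2, it contains at most $C_0(q+2)^3\,2^r(r+1)^{-3/2}$ words. Summation over the classes gives
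$$|S|\le C_0(q+2)^3\,2^m\,\mathbb E\,(r+1)^{-3/2},$$
where $r$ is the number of mixed pairs of a uniformly random word.

The variable $r$ is binomial with parameters $b=\lfloor m/2\rfloor$ and $1/2$. Therefore
$$\mathbb E\,(r+1)^{-2}\le2\,\mathbb E\frac1{(r+1)(r+2)}
=\frac{2^{1-b}}{(b+1)(b+2)}\sum_{i=0}^b\binom{b+2}{i+2}
\le\frac{32}{(m+1)^2}.$$
Jensen's inequality now yields $\mathbb E\,(r+1)^{-3/2}\le14\,(m+1)^{-3/2}$.

Finally, $(m+1)(q+1)\ge p$. Summing over all lengths, we obtain
$$F(p)\le14\,C_0\,\frac{2^p}{p^{3/2}}\sum_{q=2}^\infty\frac{(q+2)^3(q+1)^{3/2}}{2^q},$$
and the series converges. ∎

In the examples of theorems 1–3, the subspace $R$ is one-dimensional at every step used to reach the stated values. The examples therefore do not depend on how a procedure selects its immobile indices. The upper bound of theorem 3 and the necessity part of theorem 2 are proved for maximal steps only.

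## Conclusion

For feasible problems with a finite value, the gap of the explicit duals of [1] vanishes by level $\min\{n,p\}-1$, and this level is sharp. With $k+1$ variables and order $k+3$, monotonicity is the only restriction on the first $k$ gaps.

When both problems are feasible and are regularised by maximal steps, the only general law is that making a primal step earlier cannot lower the outcome. The order of the steps can select among $\Theta(2^p/p^{3/2})$ different values. We have not determined the exact constant in this estimate.
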